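# Sharp Efficiency Bounds for Convex Aggregation of Conformity Scores under Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal aggregation merges the scores of $K$ models and calibrates the result. Coverage follows from exchangeability, but the length of the set depends on the merging rule and on the dependence between the models. We study regression with absolute residual scores, centered jointly Gaussian residuals, and monotone rules with a convex acceptance region. In units of the largest residual standard deviation, the worst-case expected length at level $\alpha\le 1/2$ is $2(1-\alpha)\sqrt{2\log(K_{\rm eff}/\alpha)}+O(1)$. The effective number of models $K_{\rm eff}$ is $K$ for general convex rules, $\sqrt{\log 2K}$ for symmetric ones, and $1$ for additive ones. For additive rules, the worst-case excess over the least accurate model vanishes as $\alpha\to0$, uniformly in $K$ and in the correlations. If the rule is also symmetric and the correlations stay away from $\pm1$, disagreement between the models shortens the set. For equally accurate models and small enough $\alpha$, every such rule then beats every base model. We also give finite-sample upper bounds for Symmetric Aggregated Conformal Prediction (SACP).

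## 1 Introduction

Conformal prediction turns a nonconformity score into a prediction set with guaranteed coverage (Vovk, Gammerman and Shafer 2005). When several models are available, their scores can be merged before calibration. Weighted averages (Luo and Zhou 2025), convex envelopes (Ochoa Rivera, Patel and Tewari 2025) and the SACP method of Alami, Zakharia and Ben Taieb (2025) all work this way.

Alami et al. ask whether aggregation makes prediction sets smaller, and their experiments show that it often does. Their theorem only limits the possible loss. For sums of monotonically transformed scores, $n$ calibration points and $\alpha\ge K/(n+1)$, it states that

$$|\mathcal C_\alpha|\le \Delta_{\rm test}+\max_k|\mathcal C^k_{\alpha/K}|. \tag{1}$$

Here $\Delta_{\rm test}$ is the range of the $K$ predictions and $\mathcal C^k_\beta$ is the conformal set of model $k$ at level $\beta$. Both terms grow as models are added. Alami et al. leave the role of dependence open, and they suggest replacing sums by general symmetric networks. Two questions follow. *How much can a rule lose under unfavorable dependence? When is it certain to gain?*

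We answer them for convex rules and centered jointly Gaussian residuals with arbitrary covariance. Our contributions are as follows.

- We determine the worst-case expected length for three classes of convex rules, up to an additive universal constant. The divisor $K$ in (1) is necessary in general. Symmetry reduces it to $\sqrt{\log 2K}$, and additivity removes it.

- For rules that are both symmetric and additive, we reverse the sign of the disagreement term. If correlations are bounded away from $\pm1$, the saving over the least accurate model as $\alpha\to0$ is at least the expected standardized disagreement, capped at any fixed constant. This holds uniformly in $K$.

- We derive the main upper bounds from a dimension-free Gaussian inequality. We then extend them to SACP with its e-value normalization, for every $\alpha\in[1/(n+1),1/2]$, at an additive cost $O(\log(nK)/\sqrt n)$.

## 2 Background

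Let $\hat\mu^{(1)},\dots,\hat\mu^{(K)}$ be trained regressors, with $K\ge2$. Their residuals at a new point are $\varepsilon_k=Y-\hat\mu^{(k)}(X)$. **We assume that $(\varepsilon_1,\dots,\varepsilon_K)$ is a centered Gaussian vector**, possibly degenerate, with standard deviations $\sigma_k>0$. Put $\sigma=\max_k\sigma_k$ and $Z_k=\varepsilon_k/\sigma_k$, and let $R$ be the correlation matrix.

We write $g$ for a standard normal variable and $\Phi$ for its distribution function, and we define $z_\alpha$ by $\mathbb P(|g|>z_\alpha)=\alpha$. The exactly calibrated interval of model $k$ has length $2\sigma_kz_\alpha$. The letters $c,C$ in bounds denote positive universal constants.

**Conformal aggregation.** Let $s_i^{(k)}$, $i\le n$, be the absolute calibration residuals, and let $s^{(k)}_{n+1}=|y-\hat\mu^{(k)}(X)|$ for a candidate $y$. SACP forms the e-values

$$E_i^{(k)}=\frac{s_i^{(k)}}{\frac1{n+1}\sum_{j=1}^{n+1}s_j^{(k)}}$$

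and the merged scores $F_i=f(E_i^{(1)},\dots,E_i^{(K)})$, where $f$ is symmetric. It accepts $y$ if $F_{n+1}$ is at most the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $F_1,\dots,F_n$. The default $f$ is the sum.

**Acceptance regions.** As $n\to\infty$, the denominator for model $k$ tends to $\sigma_k\sqrt{2/\pi}$. An exactly calibrated rule is therefore described by the standardized score vectors that it accepts.

**Definition 2.1.** A *region* is a nonempty closed set $A\subseteq[0,\infty)^K$ such that $s\in A$ and $0\le s'\le s$ imply $s'\in A$. It is *symmetric* if it is invariant under permutations of the coordinates. It is *additive convex* if
$$A=\Big\{s:\sum_k\phi_k(s_k)\le q\Big\}$$
for convex nondecreasing functions $\phi_k:[0,\infty)\to\mathbb R$. Its prediction set, miscoverage and normalized expected length are

$$\mathcal C_A(X)=\Big\{y:\big(|y-\hat\mu^{(k)}(X)|/\sigma_k\big)_k\in A\Big\},\qquad \alpha(A)=\mathbb P(|Z|\notin A),\qquad L(A)=\frac{\mathbb E|\mathcal C_A(X)|}{\sigma}.$$

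Boxes are additive convex: take $\phi_k(s)=(s-q_k)_+$ and $q=0$. Power sums with $p\ge1$ and the maximum give regions that are both symmetric and additive convex.

| Class of regions | Examples | $K_{\rm eff}$ (Theorem 3.1) |
|---|---|---|
| Convex | Envelopes of Ochoa Rivera et al. | $K$ |
| Symmetric convex | SACP with a general convex nondecreasing $f$ | $\sqrt{\log 2K}$ |
| Additive convex | Power sums with $p\ge 1$, weighted averages, intersections | $1$ |

*Table 1: The three classes and their effective numbers of models.*

**Setup justification.** An assumption on the joint law is needed, even when every marginal is standard normal. Let $q=z_{\alpha/K}$, and let all residuals equal one draw of $g$ conditioned on $|g|\le q$. With probability $\alpha$, replace a uniformly chosen residual by a draw conditioned on $|g|>q$. Each marginal is standard normal. The box $[0,q]^K$ has miscoverage $\alpha$ and expected length at least $2(1-\alpha)z_{\alpha/K}$. Joint Gaussianity excludes this example while allowing every correlation matrix. We use it only to analyze length, and the coverage of SACP does not depend on it.

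## 3 Efficiency of Convex Aggregation

All proofs are in Appendix A.

### The worst case over correlations

Let $W_{\rm conv}$, $W_{\rm sym}$ and $W_{\rm add}$ be the suprema of $L(A)$ over all residual covariances and all regions with $\alpha(A)=\alpha$ in the three classes of Table 1.

**Theorem 3.1 (Worst-case length).** For all $K\ge2$ and $0<\alpha\le1/2$,

$$\Big|W_{\rm conv}-2(1-\alpha)\sqrt{2\log(K/\alpha)}\Big|\le C,$$

$$\Big|W_{\rm sym}-2(1-\alpha)\sqrt{2\log\big(\sqrt{\log 2K}/\alpha\big)}\Big|\le C,$$

$$0\le W_{\rm add}-2z_\alpha\le C\,\frac{\log(2+z_\alpha)}{z_\alpha}.$$

As $\alpha\to0$, an additive convex rule thus loses nothing against the least accurate model, however many models there are and however they are correlated. A general symmetric convex rule lacks this protection, although its worst case grows only like $\sqrt{\log\log K}$.

**Remark 1.** The growth in $K$ does not require negative correlations. For $\lambda\in(0,1)$, the first two lower bounds hold, multiplied by $\lambda$, with equal variances and all correlations at least $1-2\lambda^2$.

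Convexity cannot be dropped. The minimum rule, one of the candidates used by Alami et al., has region $\{\sum_k\mathbf 1\{s_k>q\}\le K-1\}$. It is symmetric and defined by a sum, but it is not convex.

**Proposition 3.2.** For all $K\ge2$ and $\alpha\le1/2$, there are Gaussian residuals with $\sigma_k\in[1/2,1]$ for which the minimum rule at level $\alpha$ has $L(A)\ge c\sqrt{\log K}$.

### Disagreement as a gain

Define the expected standardized disagreement
$$\Delta=\mathbb E\big(\max_kZ_k-\min_kZ_k\big).$$
When the variances are equal, $\sigma\Delta=\mathbb E\Delta_{\rm test}$.

**Theorem 3.3 (Guaranteed gain).** Fix $\rho\in(0,1)$ and $D>0$. There is a function $\omega$, depending only on $\rho$ and $D$, such that $\omega(\alpha)\to0$ as $\alpha\to0$ and the following holds. Let $K\ge2$ and $|R_{jk}|\le\rho$ for $j\ne k$. Then every symmetric additive convex region with $\alpha(A)=\alpha\in(0,1/2]$ satisfies

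$$L(A)\le 2z_\alpha-\min(\Delta,D)+\omega(\alpha). \tag{2}$$

Here $\Delta\ge\mathbb E|Z_1-Z_2|\ge2\sqrt{(1-\rho)/\pi}$. So there is $\alpha_0(\rho)>0$ such that, for equal variances and $\alpha\le\alpha_0(\rho)$, every symmetric additive convex rule has strictly smaller expected length than every base model. The threshold $\alpha_0(\rho)$ depends on neither $K$ nor the rule.

**Remark 2.** The saving $\Delta$ cannot be increased. With equal variances, the maximum rule has threshold $q\ge z_\alpha$ and normalized length $(2q-\max Z+\min Z)_+$. Hence $L(A)\ge2z_\alpha-\Delta$. For a fixed $R$ as in the theorem and equal variances, the worst symmetric additive convex rule therefore has $L(A)=2z_\alpha-\Delta+o(1)$.

### A Gaussian inequality for additive scores

A long prediction set accepts labels far from $Y$ with substantial probability. The next result shows that an additive convex rule with this property almost never rejects $Y$ itself.

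**Theorem 3.4.** Let $Z$ be a centered Gaussian vector with unit variances. Let $\phi_k:[0,\infty)\to\mathbb R$ be convex and nondecreasing, and let $t\ge1$. Then

$$\mathbb P\Big(\sum_k\phi_k\big((Z_k+t)_+\big)\le q\Big)>\frac12\quad\Longrightarrow\quad\mathbb P\Big(\sum_k\phi_k(|Z_k|)>q\Big)\le500\,t^4e^{-t^2/2}.$$

The case $K=1$ shows that the exponent $t^2/2$ is optimal. If $\phi_k(0)=0$, Gaussian isoperimetry bounds the contributions of positive and negative residuals by $q$ each, with high probability. This gives $2q$ in total, and for a linear score it doubles the bound on the length.

To remove the factor $2$, we decompose each $\phi_k$ into hinge functions. We then separate the hinges whose conditional means decay steeply under a shift from the others. Isoperimetry controls the first kind, and a first-moment bound controls the second.

### SACP with a finite calibration set

**Theorem 3.5.** Let the calibration and test points be i.i.d. with centered jointly Gaussian residuals, and let $1/(n+1)\le\alpha\le1/2$. Let $f:[0,\infty)^K\to\mathbb R$ be fixed, symmetric, convex and nondecreasing. Suppose $f(s')>f(s)$ whenever $s'_k>s_k$ for all $k$. Then the SACP set satisfies

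$$\frac{\mathbb E|\mathcal C_\alpha|}{\sigma}\le B+C\,\frac{\log(nK)}{\sqrt n},$$

where one may take:

1. $B=2\sqrt{2\log(\sqrt{\log2K}/\alpha)}+C$ in general.
2. $B=2z_\alpha+C\log(2+z_\alpha)/z_\alpha$ if $f(s)=\sum_k\phi(s_k)$ or $f(s)=\max_ks_k$.
3. $B=2z_\alpha-\min(\Delta,D)+\omega'(\alpha)$ if $f$ is as in part 2 and $|R_{jk}|\le\rho<1$ for $j\neq k$. Here $\omega'$ depends only on $\rho$ and $D$, and it tends to $0$ as $\alpha\to0$.

## 4 Related Work

The closest result on the length of SACP sets is (1). It is distribution-free and holds for each realization. Our bounds hold in expectation under a model, which makes it possible to separate the classes of rules and to prove a gain.

Yang and Kuchibhotla (2024) and Liang, Zhu and Barber (2024) study model selection. Luo and Zhou (2025) learn weights, and Xu et al. (2025) learn an allocation of $\alpha$. Those efficiency results compare a learned rule with the best member of a class, whereas ours apply to every member. Gasparin and Ramdas (2024) merge sets by majority vote, with coverage $1-2\alpha$. Huang et al. (2026) study when two scorers are complementary in language tasks.

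One special case follows from earlier work. Székely and Bakirov (2003) show that a nonnegative Gaussian quadratic form with mean one has upper $\alpha$-quantile at most $z_\alpha^2$ when $\alpha\le0.215$. The power mean and triangle inequalities then give $L(A)\le2z_\alpha$ for power sums with $1\le p\le2$. This argument does not cover general convex rules, since the threshold of the maximum rule can grow with $K$.

We use classical Gaussian tools, listed in Appendix A. Controlling a symmetric convex function through a few averages of top coordinates is a known device in optimization (Chakrabarty and Swamy 2019). Lemma A.4 adapts the hypercontractive method for superconcentration (Talagrand 1994; Chatterjee 2014; Tanguy 2015). To our knowledge, Theorems 3.1, 3.3 and 3.4 are new.

## 5 Conclusion

Under Gaussian dependence, symmetry and additivity play different roles for convex rules. Symmetry reduces the effective number of models from $K$ to $\sqrt{\log 2K}$, and additivity reduces it to one. Together they turn disagreement into a guaranteed saving when $\alpha$ is small and correlations stay away from $\pm1$.

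The comparison is with the least accurate model, so it guarantees a gain over the best model only when the variances are equal or sufficiently close. The constants are not optimized and $\alpha_0(\rho)$ is not explicit, so we do not certify a gain at a given level such as $0.1$. We have not determined whether $W_{\rm add}=2z_\alpha$ exactly. Theorem 3.5 does not cover a data-driven choice of $f$.

## Appendix A: Proofs of Results

**Notation.** Write $Z_k=\langle u_k,G\rangle$, where $G$ is a standard Gaussian vector and the $u_k$ are unit vectors. A function of $Z$ that is 1-Lipschitz in the sup norm is then a 1-Lipschitz function of $G$. The operations $x_+$, $|x|$, $x\wedge r$ and $x+t$ act coordinatewise. With $\bar\Phi=1-\Phi$ and $r\ge0$,

$$\frac{c\,e^{-r^2/2}}{1+r}\le2\bar\Phi(r)\le e^{-r^2/2},\qquad \mathbb E(|g|-r)_+\le e^{-r^2/2}.$$

In particular,

$$z_\alpha^2\le2\log(1/\alpha)\le z_\alpha^2+C\log(2+z_\alpha). \tag{3}$$

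Let $x_{[j]}$ be the $j$-th largest coordinate of $x$, and let

$$H_j(x)=\frac1j\sum_{i\le j}x_{[i]}=\min_{a\in\mathbb R}\Big\{a+\frac1j\sum_k(x_k-a)_+\Big\}. \tag{4}$$

This function is symmetric, convex, nondecreasing and 1-Lipschitz in the sup norm. It is nonincreasing in $j$.

We use the following classical facts.

**(F1) Isoperimetry and concentration** (Borell 1975). For closed $S$ and $r\ge0$,
$$\mathbb P(\operatorname{dist}(G,S)\le r)\ge\Phi\big(\Phi^{-1}(\mathbb P(G\in S))+r\big).$$
A 1-Lipschitz function $V$ of $G$ has a unique median. It deviates from that median by more than $r$ in a given direction with probability at most $\bar\Phi(r)$. Also, $\operatorname{Var}V\le1$ and $\mathbb Ee^{\beta(V-\mathbb EV)}\le e^{\beta^2/2}$.

**(F2)** Marginals of log-concave functions are log-concave (Prékopa 1973).

**(F3)** A convex function of $G$ has median at most its mean (Kwapień 1994).

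**(F4) Weak majorization** (Marshall, Olkin and Arnold 2011). If $A$ is a symmetric convex region, $v\in A$, $s\ge0$ and $H_j(s)\le H_j(v)$ for all $j$, then $s\in A$.

**(F5) Sudakov–Fernique comparison.** If $R_{jk}\le\rho$ for $j\ne k$, the expected maximum of any $b$ coordinates of $Z$ is at least $\sqrt{1-\rho}$ times that of $b$ independent standard normals.

**(F6) Covariance identity and hypercontractivity** (see Chatterjee 2014). Let $G^s=sG+\sqrt{1-s^2}\,G'$ for $s\in[0,1]$, where $G'$ is an independent copy of $G$. For smooth $v,w$ that are square integrable together with their gradients,
$$\operatorname{Cov}(v(G),w(G))=\int_0^1\mathbb E\langle\nabla v(G),\nabla w(G^s)\rangle\,ds.$$
For $v\ge0$, we have $\mathbb E[v(G)v(G^s)]\le\|v(G)\|_{1+s}^2$.

### Reduction to a concave function

For a convex region with $0<\alpha(A)<1$, define

$$A'=\{x\in\mathbb R^K:x_+\in A\},\qquad U_A(x)=\max\{t:x+t\in A'\}.$$

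The set $A'$ is closed, convex and closed under decreasing coordinates. It is neither empty nor all of $\mathbb R^K$. Hence $U_A$ is finite, concave, nonincreasing and 1-Lipschitz in the sup norm. Write $U=U_A(Z)$, and let $m$ be its median.

**Lemma A.1.** We have $\mathbb EU\le m$ and

$$L(A)\le2\,\mathbb EU_+\le2\sqrt{1+(\mathbb EU)_+^2},\qquad L(A)\le2(1-\alpha(A))\,m_++1.$$

If $0\le t<m$, then $\mathbb P((Z+t)_+\in A)>1/2$. Whenever this last inequality holds with $t\ge0$, we have $t\mathbf 1\in A$.

*Proof.* Let $h(t)=\mathbb P(Y+\sigma t\in\mathcal C_A(X))$. This function is even, and it is log-concave by (F2). Thus $h(t)\le h(0)=1-\alpha(A)$.

For $t\ge0$ we have $|Z_k+t\sigma/\sigma_k|\ge(Z_k+t)_+$, so $h(t)\le\mathbb P(U\ge t)$. By Fubini, $L(A)=2\int_0^\infty h$. The displayed bounds follow because $\operatorname{Var}U\le1$ and $\mathbb E(U-m)_+\le1/2$. The inequality $\mathbb EU\le m$ is (F3).

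Finally, $\{(Z+t)_+\in A\}=\{U\ge t\}$, which has probability above $1/2$ when $t<m$. This event is a convex set of values of $G$. If its probability exceeds $1/2$, it meets its own reflection and so contains the origin. That gives $t\mathbf 1\in A$. ∎

### Proof of Theorem 3.4

Subtracting constants, we assume $\phi_k(0)=0$ here and below. The following lemma shows that truncating the scores changes their sum very little.

**Lemma A.2 (Truncation).** Suppose that
$$B=\Big\{\sum_k\phi_k((Z_k+\tau)_+)\le q\Big\}$$
has probability at least $p\ge1/2$. Let $0<\theta<1$ and $1\le\lambda\le r$, and suppose $h:=2\log(1/\theta)/\lambda\le\tau$. Then

$$\sum_k\phi_k(|Z_k|)\le\sum_k\phi_k(|Z_k|\wedge r)+3\theta q,$$

except with probability at most

$$2\bar\Phi\Big(\tau-h+\Phi^{-1}\big((1-\theta)p\big)\Big)+\frac{3\lambda^2}{\theta}\exp\Big(2-\frac{r^2}2+\lambda(r-\tau)_+\Big). \tag{5}$$

*Proof.* Write $\phi_k(s)=\int_{[0,\infty)}(s-a)_+\,\mu_k(da)$, and regard the $\mu_k$ as one measure $\mu$ on pairs $(k,a)$. The difference between the two sums is

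$$\int\big(|Z_k|-(a\vee r)\big)_+\,d\mu. \tag{6}$$

Define $e_k(b)=\mathbb E[(Z_k-b)_+\mid B]$. The definition of $B$ gives

$$\int e_k(a-\tau)\,d\mu\le q. \tag{7}$$

The function $e_k$ is nonincreasing. It is log-concave by (F2), because $B$ is convex in $G$ and the positive part of an affine function is log-concave. Moreover,
$$\mathbb P(Z_k>-1/\lambda\mid B)\ge\tfrac12-\Phi(-1/\lambda)\ge\frac1{3\lambda},$$
so $e_k(-2/\lambda)\ge1/(3\lambda^2)$.

With $b=a-\tau$, call a pair $(k,a)$ *steep* if

$$b>-2/\lambda\quad\text{and}\quad e_k(b)<\frac{e^{-\lambda b-2}}{3\lambda^2}.$$

Call it *flat* otherwise.

*Steep pairs.* The chord of $\log e_k$ on $[-2/\lambda,b]$ has slope below $-\lambda$. Concavity gives $e_k(b+h)\le e^{-\lambda h}e_k(b)=\theta^2e_k(b)$, and this also holds if $e_k(b)=0$. By (7) and Markov's inequality given $B$, the closed set

$$S=\Big\{G:\int_{\rm steep}(Z_k+\tau-h-a)_+\,d\mu\le\theta q\Big\}$$

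has probability at least $(1-\theta)p$. If $\operatorname{dist}(G,S)\le\tau-h$, then $\int_{\rm steep}(Z_k-a)_+\,d\mu\le\theta q$.

Apply (F1) to $G$ and to $-G$, and use $(|x|-a)_+=(x-a)_++(-x-a)_+$. The steep pairs contribute at most $2\theta q$ to (6), except with probability at most the first term of (5).

*Flat pairs.* Each flat pair satisfies $e_k(b)\ge e^{-\lambda b_+-2}/(3\lambda^2)$. With $a'=a\vee r$,

$$\mathbb E(|Z_k|-a')_+\le e^{-a'^2/2}\le3\lambda^2\exp\Big(2-\frac{a'^2}2+\lambda(a'-\tau)_+\Big)e_k(b).$$

The exponent is nonincreasing for $a'\ge\lambda$, so we may replace $a'$ by $r$ on the right. Integrate, use (7), and apply Markov's inequality. The flat pairs contribute at most $\theta q$, except with probability at most the second term of (5).

If $q=0$, both applications of Markov's inequality concern nonnegative variables of mean zero, and the conclusions still hold. ∎

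We now prove the theorem. For $1\le t\le4$ the claimed bound exceeds one. For $t\ge4$, apply the lemma with

$$\tau=t,\qquad p=\tfrac12,\qquad\theta=t^{-2},\qquad\lambda=r=t-3/t.$$

As in Lemma A.1, the event $B$ contains the origin, so $\sum_k\phi_k(t)\le q$. By convexity, $\sum_k\phi_k(r)\le(1-3\theta)q$. Hence (5) bounds the probability in the theorem.

We have $\Phi^{-1}((1-\theta)/2)\ge-1/t$, $th\le4\log t+1.3$ and $t-h-1/t\ge0$. Therefore (5) is at most

$$(e^{2.3}+3e^5)\,t^4e^{-t^2/2}\le500\,t^4e^{-t^2/2}.\qquad∎$$

### Proof of Theorem 3.1: upper bounds

Write $\beta=\alpha(A)\in(0,1)$.

**Convex regions.** For $0\le t<m$, Lemma A.1 gives $[0,t]^K\subseteq A$, so $\beta\le Ke^{-t^2/2}$. Thus $m\le\sqrt{2\log(K/\beta)}$, and Lemma A.1 gives the claim.

**Additive convex regions.** Theorem 3.4 gives $\beta\le500t^4e^{-t^2/2}$ for $1\le t<m$. Solving for $t$ and using Lemma A.1, we obtain

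$$\mathbb EU_+\le\sqrt{2\log(1/\beta)+C\log\big(2+\log(1/\beta)\big)}. \tag{8}$$

The claim follows from (3).

**Symmetric convex regions.** Let $a_j$ and $m_j$ be the medians of $H_j(Z)$ and $H_j(|Z|)$.

**Lemma A.3.** For every $j$, we have $m_j\le a_j+9$.

*Proof.* Let $b$ be the median of $Z_{[j]}$. With probability at least $1-3\bar\Phi(1)>1/2$, both $H_j(Z)\le a_j+1$ and $|Z_{[j]}-b|\le1$. On this event,

$$\frac1j\sum_k(Z_k-b-1)_+\le H_j(Z)-Z_{[j]}\le a_j-b+2.$$

If $b\ge-7$, apply Theorem 3.4 with $t=6$ and $\phi_k(s)=(s-b-7)_+/j$. Its probability bound is below $1/2$. By (4), with probability above $1/2$,
$$H_j(|Z|)\le(b+7)+(a_j-b+2)=a_j+9.$$

If $b<-7$, then with probability at least $1/2$, at least $K-j+1$ coordinates lie below $-7$. Markov's inequality forces $j>K/2$. Hence $\mathbb EH_j(|Z|)\le2$ and $m_j\le4$. Also $a_j\ge0$, because $H_j(Z)$ is at least the average of the coordinates. ∎

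Let $11\le t<m$ and $B=\{(Z+t)_+\in A\}$. Let $v$ be the conditional mean, given $B$, of the decreasing rearrangement of $(Z+t)_+$. Symmetry and convexity give $v\in A$. By (F1) and Lemma A.3,

$$H_j(v)\ge t+\mathbb E[H_j(Z)\mid B]\ge t+a_j-2\,\mathbb E(a_j-H_j(Z))_+\ge t+m_j-10.$$

The numbers $m_j$ are nonincreasing and lie in $[0,\sqrt{2\log2K}]$. Group the indices by the value of $\lfloor m_j\rfloor$. There are at most $1+\sqrt{2\log2K}$ groups.

Suppose that the smallest index $i$ of each group satisfies $H_i(|Z|)\le m_i+t-11$. Then every $j$ in that group satisfies

$$H_j(|Z|)\le H_i(|Z|)\le m_j+t-10\le H_j(v),$$

so $|Z|\in A$ by (F4). A union bound and (F1) give $\beta\le2\sqrt{\log2K}\,e^{-(t-11)^2/2}$. Therefore

$$\max(m,\mathbb EU_+)\le\sqrt{2\log\big(\sqrt{\log2K}/\beta\big)}+C. \tag{9}$$

Lemma A.1 completes the proof. ∎

### Proof of Theorem 3.1: lower bounds

All constructions have $\sigma_k=1$. It suffices to find a region with $\alpha(A)\ge\alpha$ that contains a neighborhood of the origin in $[0,\infty)^K$. Dilating it preserves its class and enlarges its prediction set. The miscoverage decreases continuously to zero under dilation, because boundaries of convex sets are null for $G$.

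**Additive convex regions.** Identical residuals and a box give $L(A)=2z_\alpha$. This example is also symmetric.

**Convex regions.** Take $N=\lfloor K/2\rfloor$ pairs of residuals $(g_i,-g_i)$, with independent $g_i$, and ignore any remaining coordinate. Let $S=\max_{i\le N}|g_i|$, and choose $r$ with $\mathbb P(S>r)=\alpha$. Then $r\ge\sqrt{2\log(K/\alpha)}-C$. Put
$$A=\{s:s_{2i-1}+s_{2i}\le2r\text{ for all }i\}.$$
Since

$$\tfrac12\big(|t+x|+|t-x|\big)=\max(|t|,|x|), \tag{10}$$

the label $Y+t$ is accepted exactly when $\max(|t|,S)\le r$. Thus $\alpha(A)=\alpha$ and $L(A)=2r(1-\alpha)$.

**Symmetric convex regions.** We reproduce the preceding example, reading its coordinates from different averages $H_j$. Put

$$T=\sqrt{2\log\big(\sqrt{\log2K}/\alpha\big)},\qquad N=\Big\lfloor\frac{\sqrt{\log K}}{11T^5}\Big\rfloor.$$

We may assume that $T$ exceeds a large universal constant. If $N=0$, then (3) gives $T^2\le z_\alpha^2+C\log T$, and the bound $W_{\rm sym}\ge2z_\alpha$ suffices. Assume now that $N\ge1$, and note that $2N\le e^{T^2/2}$.

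Let $S=\max_{i\le N}|g_i|$ and $\eta=T^{-2}$. Choose $r$ with $\mathbb P(S>r)=\alpha(1+1/T)$. Then $\alpha/N\le2\bar\Phi(r)\le2\alpha/N$, so $T-C\le r\le T$. On $[r-4\eta,r]$, the density of $S$ is at most $CN(1+r)\bar\Phi(r)\le CT$. Consequently,

$$\mathbb P(S\le r-4\eta)\ge1-\alpha-C/T. \tag{11}$$

*The ensemble.* Set
$$\delta=T^{-4},\qquad\Lambda=\lceil e^{8T^{10}}\rceil,\qquad w=\delta\sqrt{2\log\Lambda}\ge4T.$$
For $j=1,\dots,2N$, let $\gamma_j=(-1)^j\sqrt{1-\delta^2}\,g_{\lceil j/2\rceil}$. Group $j$ consists of the residuals

$$\gamma_j+\delta\xi_{jl},\qquad l=1,\dots,\Lambda^{j^2},$$

each repeated $M_j=\Lambda^{3(4N^2-j^2)}$ times. The $\xi_{jl}$ are further independent standard normals. The total number of models is at most $\Lambda^{12N^2}\le K$. Fill the remaining places with copies of a residual from group 1.

Let $b_j$ be the median of $\delta\max_l\xi_{jl}$. The median of the maximum of $I$ independent standard normals lies in $[\sqrt{2\log I}-C,\sqrt{2\log I}]$. Hence $jw-1\le b_j\le jw$. Define

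$$Q_j=\frac1{M_j}\sum_{i>j}M_i\sum_l\big(\delta|\xi_{il}|-(j-1)w\big)_+.$$

Since $i^2-(j-1)^2\le2(i^2-j^2)$ for $i>j$,

$$\mathbb EQ_j\le\sum_{i>j}\Lambda^{-3(i^2-j^2)+i^2-(j-1)^2}\le1/\Lambda.$$

Let $\Omega$ be the event that, for every $j$, we have $Q_j\le\eta$ and both $\delta\max_l\xi_{jl}$ and $\delta\max_l(-\xi_{jl})$ lie within $\eta$ of $b_j$. This event is independent of the $g_i$. By (F1) and Markov's inequality,

$$\mathbb P(\Omega^c)\le4Ne^{-T^4/2}+\frac{2N}{\eta\Lambda}\le\frac1{2T}.$$

*Reading the groups.* On $\Omega$, for every $t$, the largest $|Z_k+t|$ in group $j$ is within $\eta$ of $b_j+|\gamma_j+t|$. It occurs at least $M_j$ times, so

$$H_{M_j}(|Z+t|)\ge b_j+|\gamma_j+t|-\eta. \tag{12}$$

Suppose also that $S\le T$, and take $a=b_j+|\gamma_j+t|+\eta$ in (4). We have $|\gamma_i-\gamma_j|\le2T\le w-1$. Hence no score in a group $i\le j$ exceeds $a$. A score in a group $i>j$ exceeds $a$ by at most $(\delta|\xi_{il}|-(j-1)w)_+$. It follows that

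$$H_{M_j}(|Z+t|)\le a+Q_j\le b_j+|\gamma_j+t|+2\eta. \tag{13}$$

*The region.* Define

$$f(s)=\max_{i\le N}\ \frac12\sum_{j\in\{2i-1,2i\}}\big(H_{M_j}(s)-b_j\big),\qquad A=\big\{f\le r\sqrt{1-\delta^2}-\eta\big\}.$$

This is a symmetric convex region containing a neighborhood of the origin. By (10) and (12), it rejects $Y$ on $\Omega\cap\{S>r\}$. That event has probability at least $(1-\frac1{2T})(1+\frac1T)\alpha\ge\alpha$.

The threshold in $A$ is at least $r-2\eta$. By (10) and (13), on $\Omega\cap\{S\le r-4\eta\}$ every label $Y+t$ with $|t|\le r-4\eta$ is accepted. Now (11) gives $L(A)\ge2(1-\alpha)T-C$. ∎

**Proof of Remark 1.** Replace $Z$ by $\lambda Z+\sqrt{1-\lambda^2}\,g_0\mathbf 1$, with $g_0$ an independent standard normal, and replace $A$ by $\lambda A$. Lengths are multiplied by $\lambda$, and all correlations become at least $1-2\lambda^2$. Coverage does not increase, because $h(t)\le h(0)$ in Lemma A.1. Dilate to restore the level. ∎

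### Proof of Proposition 3.2

Let $J=\lfloor(K/2)^{1/3}\rfloor$. Take residuals $v_lg_j$ for $j\le J$ and $0\le l\le J^2$, where $v_l=\frac12+\frac l{2J^2}$ and the $g_j$ are independent. Fill the remaining places with copies.

The calibrated threshold satisfies $1/2\le\mathbb P(\min_j|g_j|\le q)\le Jq$. Hence $Y+t$ is accepted whenever $t$ is within $1/(4J)$ of some $-v_lg_j$. If $|g_j|\le J$, these intervals cover the segment between $-g_j/2$ and $-g_j$. With $S=\max_j|g_j|$,

$$L(A)\ge\tfrac12\mathbb E[S\,\mathbf 1\{S\le J\}]\ge c\sqrt{\log K}.\qquad∎$$

### Proof of Theorem 3.3

We first improve the concentration of $U$ for large ensembles.

**Lemma A.4.** For $\rho\in(0,1)$ and $x>0$, there is $K_0(\rho,x)$ with the following property. If $K\ge K_0$ and $|R_{jk}|\le\rho$ for $j\neq k$, then every symmetric convex region with $0<\alpha(A)<1$ satisfies

$$\mathbb P(U<\mathbb EU-x)\le2e^{-x^2/(2\rho)}.$$

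*Proof.* The function $V=-U_A$ is symmetric, convex and nondecreasing, and $V(y+s)=V(y)+s$. Convolution with a small isotropic Gaussian preserves these properties and approximates $V$ uniformly. So it suffices to bound the moment generating function for smooth $V$.

The gradient $p=\nabla V$ is a probability vector. By symmetry and convexity, $y_i>y_k$ implies $p_i(y)\ge p_k(y)$. For any $j\le K$ and $b\in\mathbb R$,

$$p_*:=\max_k\mathbb Ep_k(Z)\le1/j+\bar\Phi(b)+\mathbb P(Z_{[j]}\le b).$$

Split the coordinates into $j$ nearly equal blocks. By (F5) and (F1), each block maximum tends to infinity in probability as $K\to\infty$. Letting $j$ and $b$ grow afterwards shows that $p_*\to0$, uniformly in $R$ and $V$.

Let $Z^s$ correspond to $G^s$, and put $O_s=\sum_kp_k(Z)p_k(Z^s)\in[0,1]$. By hypercontractivity,

$$\mathbb EO_s\le\sum_k(\mathbb Ep_k)^{2/(1+s)}\le p_*^{(1-s)/(1+s)}.$$

Write $\bar V=V(Z)-\mathbb EV(Z)$ and $M(\beta)=\mathbb Ee^{\beta\bar V}$ for $\beta\ge0$. We have $\sum_{i,k}R_{ik}p_i(Z)p_k(Z^s)\le\rho+O_s$. The covariance identity, Cauchy–Schwarz and (F1) give

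$$M'(\beta)\le\beta\int_0^1\mathbb E\big[e^{\beta\bar V}(\rho+O_s)\big]ds\le\rho\beta M(\beta)+\beta e^{\beta^2}\int_0^1p_*^{\frac{1-s}{2+2s}}\,ds.$$

The last integral tends to zero uniformly. Integrating the inequality up to $\beta=x/\rho$ gives $M(\beta)\le2e^{\rho\beta^2/2}$ for large $K$. Markov's inequality finishes the proof. ∎

Put $\ell=D/2$, $d=\min(\Delta/2,\ell)$ and $t=\mathbb EU$. We show that there are $t_0$ and $C_0$, depending only on $\rho$ and $D$, such that

$$t\ge t_0\quad\Longrightarrow\quad\alpha(A)\le C_0e^{-(t+d)^2/2}. \tag{14}$$

Below, $o(\cdot)$ and $O(\cdot)$ refer to $t\to\infty$, uniformly for fixed $\rho$ and $D$.

**Vectors in the region.** Since $Z+U\in A'$, sorting and taking expectations gives $(t+\mathbb EZ_{[k]})_k\in A'$. Averaging coordinates preserves membership in $A'$. For $j\le K/2$, average the first $j$ and the last $K-j$ coordinates separately, then take a convex combination with the full average $t\mathbf 1$. Decreasing the last $K-j$ coordinates if necessary, we obtain

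$$v_{j,a}=(\underbrace{t+a,\dots,t+a}_{j},\ t-a,\dots,t-a)\in A'\qquad\text{for }0\le a\le\mathbb EH_j(Z). \tag{15}$$

**Few large residuals.** Let $N=\#\{k:|Z_k|>t-\ell-2\}$. For $i\neq k$, both $Z_i+Z_k$ and $Z_i-Z_k$ have variance at most $2(1+\rho)$. Hence $|Z_i|$ and $|Z_k|$ both exceed $y\ge0$ with probability at most $2e^{-y^2/(1+\rho)}$. For large $t$, Markov's inequality for $N(N-1)$ gives

$$\mathbb P(N>j)\le2(K/j)^2e^{-(t-\ell-2)^2/(1+\rho)}. \tag{16}$$

Since $\rho<1$, this is $o(e^{-(t+\ell)^2/2})$ whenever $K/j$ is bounded.

**Choice of constants.** By (F5), choose $n_0\ge2$ such that any $n_0$ coordinates have expected maximum at least $\ell+1$. Choose $x>0$ with $2e^{-x^2/(2\rho)}\le\bar\Phi(x+\ell+1)$. Let $K_0\ge n_0$ be as in Lemma A.4.

**Case $K\le K_0$.** Since $\mathbb EH_1(Z)=\Delta/2$, (15) gives $v_{1,d}\in A'$. If $N\le1$ and $\max_k|Z_k|\le t+d$, then $|Z|$ lies below a permutation of $v_{1,d}$, so $|Z|\in A$. A union bound and (16) prove (14).

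**Case $K>K_0$.** Let $j=\lfloor K/n_0\rfloor$, so that $j\le K/2$ and $K/j\le2n_0$. Taking maxima in $j$ disjoint blocks of size $n_0$ shows that $\mathbb EH_j(Z)\ge\ell+1$. Thus $v=v_{j,\ell+1}\in A$ for large $t$.

Set $\theta=t^{-2}$ and $r=t+\ell+1/2$. If $N\le j$ and $t$ is large, then $|Z|\wedge r$ lies below a permutation of $(1-3\theta)v$. Symmetry of $A$ and convexity of the $\phi_k$ give

$$\sum_k\phi_k(|Z_k|\wedge r)\le(1-3\theta)q.$$

Apply Lemma A.2 with $\tau=t-x$ and $\lambda=\sqrt t$. By Lemma A.4 we may take $p=\Phi(x+\ell+1)$. Here $h=4\log t/\sqrt t\to0$, so (5) equals

$$2\bar\Phi\big(t+\ell+1-o(1)\big)+3t^3\exp\Big(-\tfrac12(t+\ell+\tfrac12)^2+O(\sqrt t)\Big)=o\big(e^{-(t+\ell)^2/2}\big).$$

Together with (16), this proves (14).

With $\beta=\alpha(A)$, (14) gives $t\le\max\{t_0,\sqrt{2\log(C_0/\beta)}-d\}$. By Lemma A.1,

$$\mathbb EU_+\le\sqrt{2\log(1/\beta)}-d+\omega_0(\beta). \tag{17}$$

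The function $\omega_0$ depends only on $\rho$ and $D$, is bounded on $(0,1)$, and tends to zero as $\beta\to0$. Now (2) follows from (3). ∎

### Proof of Theorem 3.5

Dividing the scores of model $k$ by $\sigma_k$ does not change the e-values. Let $Z^{(1)},\dots,Z^{(n)}$ and $Z$ be the standardized calibration and test residuals. Let $M$ be the largest absolute value of any of their coordinates. Then $\mathbb EM^2\le C\log(nK)$.

If $|t|>2M$, the score of $Y+\sigma t$ exceeds every calibration score for every model, so this label is rejected. Hence $|\mathcal C_\alpha|\le4\sigma M$.

Put $\kappa=\sqrt{2/\pi}$ and $\eta=C_1\sqrt{\log(nK)/n}$, with $C_1$ a large universal constant. If $\eta>1/4$, the last bound already proves the claim, since $B$ may be taken nonnegative. Otherwise, let $\Omega$ be the event that

$$3M\le\eta\kappa(n+1)\quad\text{and}\quad\Big|\frac1{n+1}\sum_{i\le n}|Z_k^{(i)}|-\kappa\Big|\le\eta\kappa\ \text{ for all }k.$$

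By (F1) and a union bound, $\mathbb P(\Omega^c)\le C/n$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $C\sigma\sqrt{\log(nK)/n}$ to the expected length.

Let $\tilde f(s)=f\big(s/((1-\eta)\kappa)\big)$. Let $\hat q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the values $\tilde f(|Z^{(i)}|)$, and put $\hat A=\{\tilde f\le\hat q\}$. This region is symmetric, convex and independent of $Z$. In parts 2 and 3 it is also additive convex. On $\Omega$, every e-value denominator is at least $(1-\eta)\kappa$, so the SACP threshold is at most $\hat q$.

Suppose that $\Omega$ holds and $Y+\sigma t$ is accepted, with $t\ge0$. Then $t\le2M$, and the $k$-th test score is at least $a_k=(Z_k+t)_+\le3M$. The test e-value increases with the test score, so it is at least $a_k/((1+2\eta)\kappa)$. It follows that $(1-3\eta)a\in\hat A$, and hence

$$t\le U_{\hat A}(Z)+9\eta M.$$

The same argument applies to negative $t$, with $-Z$ in place of $Z$. Therefore

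$$\frac{\mathbb E|\mathcal C_\alpha|}\sigma\le2\,\mathbb E\big[U_{\hat A}(Z)_+\big]+C\,\frac{\log(nK)}{\sqrt n}. \tag{18}$$

The variable $\tilde f(|Z|)$ has no atoms. It is a convex function of $G$, so each level set above its minimum lies in the boundary of a convex set. The minimum is attained only when some $Z_k=0$.

Consequently $\hat\beta=\alpha(\hat A)$ has the $\mathrm{Beta}(j,n+1-j)$ law, where $j=\lfloor\alpha(n+1)\rfloor\ge1$. Thus

$$\mathbb E\hat\beta\le\alpha,\qquad\mathbb E\log(1/\hat\beta)=\sum_{i=j}^n\frac1i\le\log(1/\alpha)+2.$$

Apply (9), (8) and (17), respectively, to (18), conditionally on the calibration data. Apart from $\omega_0$, their right-hand sides are concave and increasing in $\log(1/\hat\beta)$, so Jensen's inequality applies. Also $\mathbb E\omega_0(\hat\beta)\to0$ as $\alpha\to0$, uniformly in $n$, because $\omega_0$ is bounded, vanishes at zero, and $\mathbb E\hat\beta\le\alpha$. Using (3) gives the three values of $B$. ∎
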